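# Value Alignment Verification by Bracketing

Claude

*Autonomous unpublished manuscript*

## Abstract

Before relying on an autonomous agent, a person may want a short test certifying that the agent will act as she would wish. The main theorem of Brown, Schneider, Dragan and Niekum (2021) states that such tests exist for rational agents with linear rewards, under four types of query. We prove all four cases from one elementary lemma. The test brackets the agent's reward from above and below at a few states, using at most $2k$ inequalities for $k$ features. The proof needs no policy improvement, successor features or random sampling. It remains valid when optimal actions are tied, where the original test can fail, and it replaces the approximate argument for preference queries with an exact construction. Finally, we show that one policy query verifies alignment across all environments on a given state space.

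## 1 Introduction

A human who hands a task to a robot would like to know beforehand whether the robot's choices will be optimal by her own standards. Brown et al. (2021) formalized this as **efficient value alignment verification**: *can a few questions, fixed in advance, certify that a robot is aligned?* Their main result (their Theorem 1) says yes when the robot can be asked for reward weights, rewards, values, or preferences over trajectories.

Their proof builds a half-space for every state and every pair of an optimal and a suboptimal action. It then applies the policy improvement theorem to the intersection, called the aligned reward polytope (ARP). For preference queries, it approximates the ARP by random half-spaces and appeals to a volume bound of Brown, Goo and Niekum (2019). We know of no other proof.

Our observation is that the polytope is unnecessary. A reward close enough to the human's, up to scale and shift, is aligned, and closeness can be checked with two inequalities per feature. The transition function enters this test through a single number, the smallest action gap. Section 4.3 contains the entire proof.

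One qualification cannot be avoided. With ordinary trajectories, the preference case holds in every environment when the discount factor is at least $1/3$. For smaller positive discounts it is false, unless the test may reject a robot whose reward is identical to the human's. We cover those discounts with lotteries over trajectories.

Section 4.4 shows how to pass more aligned robots, and Section 5 treats families of environments. The proof of the main theorem uses neither section, nor the appendix.

## 2 Related work

**Value Alignment:** The problem, the theorem, and the reductions in Cases 2 and 3 are due to Brown et al. (2021). Two-sided brackets and the standard reward perturbation bound also appear in the proof of their second theorem, on tester-designed environments. That proof uses a three-way case analysis to show that the two agents share their best and worst states. We normalize the robot's reward at the human's extreme states, so one subtraction replaces the case analysis. We then show that brackets on a basis of states prove the main theorem as well.

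**Reward Learning:** Comparing an outcome with a gamble between the best and worst outcomes is the standard gamble of utility theory. Amin and Singh (2016) combine it with binary search to learn rewards. A tester already knows which values to expect and needs no search. The half-spaces behind the ARP come from Ng and Russell (2000); see also Brown and Niekum (2019).

**Trajectory Preferences:** Knox et al. (2022) show, with a choice between a safe and a risky action, that noiseless comparisons of returns need not determine optimal policies. Skalse et al. (2023) study such ambiguities systematically. In the other direction, Kochov and Song (2022) obtain cardinal utility from deterministic streams for sufficiently patient agents, and Marklund and Van Roy (2024) identify rewards using trajectories that mix best and worst outcomes. Our Case 4 is a finite version of this idea, based on expansions in a non-integer base (Rényi, 1957).

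## 3 Notation

An environment has finite state and action sets $\mathcal S$ and $\mathcal A$, transitions $P$, an initial distribution, and a discount $\gamma\in[0,1)$. The human's reward is $R(s)=\mathbf w^T\phi(s)$ and the robot's is $R'(s)=\mathbf w'^T\phi(s)$, with shared features $\phi(s)\in\mathbb R^k$. Let $r\le k$ be the dimension of the span of the features, and let $d_{\max}$ be the largest number of successors of a state-action pair.

For a reward $F$, the value functions are $V_F^\pi,Q_F^\pi,V_F^*,Q_F^*$. We write $\mathcal A_F(s)=\arg\max_aQ_F^*(s,a)$, and $OPT(F)$ for the set of policies that use only these actions. Equivalently, $\pi\in OPT(F)$ when $V_F^\pi=V_F^*$.

Two facts follow directly from the definition of discounted return.

- **(F1)** Replacing $F$ by $cF+d$, for constants $c>0$ and $d$, leaves $OPT(F)$ unchanged.
- **(F2)** Changing $F$ by at most $\delta$ at each state changes each value function by at most $\delta/(1-\gamma)$.

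## 4 Value Alignment Verification

We use the definitions of Brown et al. (2021).

**Definition 1.** A policy $\pi'$ is **$\epsilon$-value aligned** if $V_R^*(s)-V_R^{\pi'}(s)\le\epsilon$ at every state $s$.

### 4.1 Query Types and Rational Agents

A *rational* robot follows some policy in $OPT(R')$ and answers queries according to $R'$.

A trajectory is a state sequence $\xi=(\xi_0,\dots,\xi_n)$, with $\Phi(\xi)=\sum_t\gamma^t\phi(\xi_t)$. As in the original proof, the tester may synthesize arbitrary trajectories. A *preference query* asks whether $\mathbf w'^T\Phi(\xi)>\mathbf w'^T\Phi(\zeta)$. For a lottery over trajectories, $\Phi$ denotes the expected feature count.

### 4.2 Exact Value Alignment

A test is *exact* if every robot that passes it is $0$-value aligned, and its efficiency is measured by its number of queries.

**Definition 2.** The **aligned reward set** is $ARS(R)=\{R'\mid OPT(R')\subseteq OPT(R)\}$.

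A test that passes only members of $ARS(R)$ is exact. To exclude vacuous tests, we also require that a robot with $R'=R$ passes.

If the human has no suboptimal action anywhere, the empty test works. Otherwise $R$ is not constant, and we scale it so that $\max R-\min R=1$. The smallest action gap is

$$g=\min\{V_R^*(s)-Q_R^*(s,b)\mid s\in\mathcal S,\ b\notin\mathcal A_R(s)\},\qquad 0<g\le\frac1{1-\gamma}.$$

### 4.3 Provable Verification of Exact Value Alignment

**Theorem 1.** *Let a human and a rational robot have rewards that are linear in the same features. Each of the following suffices for an exact test, fixed in advance and common to all robots:*

1. *one query for $\mathbf w'$;*
2. *$r$ queries for rewards $R'(s)$;*
3. *$r(d_{\max}+1)$ queries for values $V^*_{R'}(s)$ and $Q^*_{R'}(s,a)$;*
4. *$2r$ preference queries, over trajectories if $\gamma\ge1/3$ and over lotteries otherwise.*

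*In each case the passing weights form an open cone that contains $\mathbf w$ and is defined by at most $2r$ precomputed inequalities.*

#### 4.3.1 Case 1: Reward Weight Queries

Let $s_-$ and $s_+$ be a worst and a best state for the human. Put

$$\psi(s)=\phi(s)-\phi(s_-),\qquad x_s=\mathbf w^T\psi(s)\in[0,1].$$

Choose a set $B$ of at most $r$ states whose vectors $\psi(s)$ form a basis for the span of all the $\psi(s)$. Let $\kappa\ge1$ be the largest $\ell_1$ norm of the coordinates of any $\psi(s)$ in this basis.

Given $\eta>0$, pick thresholds $\ell_s<x_s<u_s$ within $\eta$ of $x_s$ for each $s\in B$. The test is

$$\ell_s\,\mathbf w'^T\psi(s_+)\;<\;\mathbf w'^T\psi(s)\;<\;u_s\,\mathbf w'^T\psi(s_+)\qquad(s\in B).\tag{1}$$

The human's weights satisfy (1), since $x_{s_+}=1$. No constant reward does.

**Lemma 1.** *Suppose that $R'$ is not constant and satisfies (1), with equality allowed. Then every $\pi'\in OPT(R')$ is $\epsilon$-value aligned for $\epsilon=2\kappa\eta/(1-\gamma)$. If $\epsilon<g$, then $R'\in ARS(R)$.*

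*Proof.* Let $c=\mathbf w'^T\psi(s_+)$. Subtracting the outer terms of (1) gives $(u_s-\ell_s)c\ge0$, so $c\ge0$. Hence $|(\mathbf w'-c\mathbf w)^T\psi(s)|\le c\eta$ on $B$, and by linearity

$$\big|R'(s)-R'(s_-)-c\,(R(s)-R(s_-))\big|\le c\kappa\eta\qquad\text{for all }s\in\mathcal S.$$

Since $R'$ is not constant, $c\ne0$. So $F=R(s_-)+(R'-R'(s_-))/c$ is within $\kappa\eta$ of $R$ everywhere. By (F1), $\pi'\in OPT(F)$, and by (F2),

$$V_R^*\le V_F^*+\epsilon/2=V_F^{\pi'}+\epsilon/2\le V_R^{\pi'}+\epsilon.$$

Now let $\epsilon<g$ and $b\in\mathcal A_{R'}(s)$. Some $\pi'\in OPT(R')$ always plays $b$ at $s$. Thus $Q_R^*(s,b)\ge V_R^{\pi'}(s)>V_R^*(s)-g$, which forces $b\in\mathcal A_R(s)$. ∎

Fix $\eta=(1-\gamma)g/(3\kappa)\le1/3$, so that $\epsilon=2g/3$. Then (1) is an exact test, which proves Case 1. It remains to evaluate (1) with each of the other query types.

#### 4.3.2 Case 2: Reward Queries

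Ask for $R'$ at $r$ states whose features span all the others. By linearity this determines every $\mathbf w'^T\psi(s)$, and hence (1).

#### 4.3.3 Case 3: Value Function Queries

For any action $a$,

$$R'(s)=Q^*_{R'}(s,a)-\gamma\sum_{s'}P(s,a,s')V^*_{R'}(s').$$

So each query in Case 2 can be replaced by at most $d_{\max}+1$ value queries.

#### 4.3.4 Case 4: Preference Queries

Each inequality in (1) prescribes the sign of $\mathbf w'^Th$, where

$$h=\psi(s)-x\psi(s_+)=\phi(s)-(1-x)\phi(s_-)-x\phi(s_+),\qquad x\in\{\ell_s,u_s\}.$$

It is therefore a single preference query whenever $h$ is a positive multiple of some $\Phi(\xi)-\Phi(\zeta)$.

*Lotteries.* The three coefficients on the right sum to zero. Their positive and negative parts, divided by their common mass, are the required lotteries over one-state trajectories.

*Trajectories.* Let $\gamma\ge1/3$. Every $y\in[-\tfrac12,\tfrac32]$ is within $\gamma^n/2$ of a number

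$$x=\sum_{t=0}^n\gamma^td_t,\qquad d_0\in\{0,1\},\quad d_1,\dots,d_n\in\{-1,0,1\}.\tag{2}$$

Indeed, some $d_0$ leaves an error of at most $1/2$. An error of at most $\gamma^{t-1}/2\le3\gamma^t/2$ is then reduced to at most $\gamma^t/2$ by a suitable $d_t$. Taking $\gamma^n<\eta$ and $y=x_s\mp\eta/2$ gives admissible thresholds $\ell_s,u_s$ of the form (2).

For such an $x$, start with two trajectories $\xi,\zeta$ that stay at $s_-$ at times $0,\dots,n$. Set $\xi_0=s$. Set $\zeta_t=s_+$ wherever $d_t=1$, and $\xi_t=s_+$ wherever $d_t=-1$. Then

$$\Phi(\xi)-\Phi(\zeta)=\psi(s)-\sum_{t=0}^n\gamma^td_t\,\psi(s_+)=h.$$

This completes the proof of Theorem 1. ∎

For example, when $\gamma=1/2$, the threshold $x=3/4=1-\gamma^2$ is tested by comparing $(s,s_-,s_+)$ with $(s_+,s_-,s_-)$.

### 4.4 Reducing False Negatives

Exact tests may reject aligned robots, and the cone (1) is usually narrower than the ARP. This loss can be recovered.

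In Cases 1–3 the answers determine $R'$. The same queries therefore decide membership in $ARS(R)$, at the cost of solving one MDP. A tester who wants a precomputed matrix can instead grade the answers with the corrected ARP of Appendix A.2.

In Case 4, logarithmically many adaptive queries pass every robot that is aligned by a prescribed margin (Appendix A.3).

## 5 Generalization to Multiple MDPs

Suppose that the tester can build an environment and ask for the robot's policy in it. Brown et al. (2021, Theorem 2) give a two-query test for this setting, with thresholds that depend on the discount factor. Kleine Büning et al. (2022) later showed that a single suitable environment can verify a reward up to positive affine transformations. We record a version that allows arbitrary tie-breaking by the robot.

**Theorem 2.** *Let $R$ be any reward on $\mathcal S$, let $\epsilon>0$, and let the robot be rational with a non-constant reward.*

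*(a) For each $\bar\gamma<1$, one policy query with at most $2|\mathcal S|-1$ actions certifies $\epsilon$-value alignment in all environments on $\mathcal S$ with discount at most $\bar\gamma$. A robot with $R'=R$ passes.*

*(b) If the test environment may have a continuum of actions, there is one policy query that the robot passes if and only if it is $\epsilon$-value aligned in all environments on $\mathcal S$, at all discounts.*

The proof is in Appendix A.4. Constant rewards must be excluded because such a robot can imitate any other (Amin and Singh, 2016). The original proof excludes them implicitly when it divides by the range of $R'$.

## 6 Discussion

All four cases of exact verification follow from one set of brackets. The number of preference queries is at most $2k$, whatever the size of the environment or its action gap. A smaller gap only lengthens the trajectories, and does so logarithmically.

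Our guarantees assume shared features, noiseless answers and synthesized trajectories. It would be useful to characterize the stochastic environments in which trajectories that respect the dynamics are enough.

## A Theory and Proofs

### A.1 Limits of Preference Queries

We show that neither condition on the trajectories in Case 4 can be dropped. The example is a choice between a safe and a risky action, as in Knox et al. (2022).

**Proposition 1.** *Suppose that (i) $0<\gamma<1/3$, or (ii) $0<\gamma<1$ and queried trajectories must respect the dynamics. Then there is a three-state MDP in which every exact test using only preferences over ordinary trajectories rejects $R'=R$.*

*Proof.* Take states $s_-,s,s_+$ with one-hot features, and let $R_x$ assign them rewards $0,x,1$. The states $s_\pm$ are absorbing. At $s$ the agent may stay, or gamble on reaching $s_+$ with probability $p$ and $s_-$ otherwise. Staying is uniquely optimal if $x>p$, and gambling is uniquely optimal if $x<p$.

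It suffices to find an open interval $I\subset(0,1)$ on which no comparison depends on $x$. For $x'<p<x$ in $I$, the robot with reward $R_{x'}$ is then misaligned with $R=R_x$ but gives the same answers.

(i) Let $\theta=\gamma/(1-\gamma)<1/2$ and $I=(\theta,1-\theta)$. Pad trajectories with $s_-$, which has reward zero. If two trajectories first differ at time $t$, that step contributes more than $\gamma^t\theta$ in absolute value to the difference of returns. All later steps together contribute at most $\gamma^t\theta$. So the order is lexicographic for every $x\in I$.

(ii) The return of a feasible trajectory, multiplied by $1-\gamma$, is $x(1-\gamma^i)+\gamma^i-\gamma^j$ for some $0\le i\le j\le\infty$. Comparisons with equal $i$ do not depend on $x$. For $i<i'$, the difference divided by $\gamma^i$ has the form

$$(1-x)(1-a)-b+c,\qquad a,b,c\in\{0,1,\gamma,\gamma^2,\dots\},\quad a\le\gamma.$$

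The roots $x=1-(b-c)/(1-a)$ form a countable compact set, since they are a continuous image of one. Some open interval $I\subset(0,1)$ avoids this set. ∎

### A.2 Relationship to the Aligned Reward Polytope

Fix $\pi\in OPT(R)$. The ARP consists of the rewards with $Q^\pi_{R'}(s,a)>Q^\pi_{R'}(s,b)$ whenever $a\in\mathcal A_R(s)$ and $b\notin\mathcal A_R(s)$. Lemma 1 of Brown et al. (2021) asserts that it lies in $ARS(R)$. This can fail when optimal actions are tied.

Let $\gamma>0$, use one-hot features, and let $z,z_1,z_2$ be absorbing states. From $s_0$, action $a_1$ leads to $z$ and $a_2$ leads to $s_1$. From $s_1$, action $a_i$ leads to $z_i$. Let $R$ be the indicator of $z$, so that the only suboptimal choice is $a_2$ at $s_0$. By symmetry, assume $p=\pi(a_1\mid s_1)\le1/2$. Define

$$R'(z)=1,\qquad R'(z_1)=4(1-p)/\gamma,\qquad R'(z_2)=-4p/\gamma,$$

with $R'=0$ elsewhere. The only ARP constraint reads $\gamma/(1-\gamma)>0$, and it holds. Yet

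$$Q^*_{R'}(s_0,a_2)\ge\frac{2\gamma}{1-\gamma}>Q^*_{R'}(s_0,a_1),$$

so the robot is misaligned. The repair is to keep the weak constraints of Ng and Russell (2000) on the tied actions.

**Proposition 2.** *For $\pi\in OPT(R)$, we have $\pi\in OPT(R')\subseteq OPT(R)$ if and only if $V^\pi_{R'}(s)\ge Q^\pi_{R'}(s,b)$ for all $s,b$, with strict inequality when $b\notin\mathcal A_R(s)$.*

*Proof.* The weak inequalities say that $V^\pi_{R'}$ solves the Bellman optimality equation, that is, $\pi\in OPT(R')$. In that case $Q^\pi_{R'}=Q^*_{R'}$, and the strict inequalities say that $\mathcal A_{R'}(s)\subseteq\mathcal A_R(s)$. ∎

These inequalities are linear in $\mathbf w'$ and can be precomputed. When the human has no ties, they define the original ARP, which then equals $ARS(R)$.

### A.3 Adaptive Preference Queries

Define the margin of a reward $F$ by

$$m(F)=\min\{V_F^*(s)-Q_F^*(s,b)\mid s\in\mathcal S,\ b\notin\mathcal A_R(s)\}.$$

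Thus $F\in ARS(R)$ exactly when $m(F)>0$. The next test runs the search of Amin and Singh (2016) with the queries of Case 4.

**Proposition 3.** *For $0<\mu\le1/2$, there is an exact adaptive test with $O\big(r\log\frac{\kappa}{(1-\gamma)\mu}\big)$ such queries that passes every $R'$ with $m(R')>\mu(\max R'-\min R')$.*

*Proof.* With $O(r)$ comparisons of one-state trajectories, find the robot's worst and best states $t_-,t_+$ in $B'=B\cup\{s_-\}$. If they tie, then $R'$ is constant and we reject it. Otherwise let

$$F=\frac{R'-R'(t_-)}{R'(t_+)-R'(t_-)},$$

which lies in $[0,1]$ on $B'$. With $t_\pm$ in place of $s_\pm$, Case 4 compares $F(s)$ with any threshold in a dense subset of $[0,1]$. Always choosing a threshold in the middle third of the current interval locates $F(s)$ within $\tau$ after $O(\log(1/\tau))$ queries. Do this for each $s\in B'$, with $\tau=(1-\gamma)\mu/(12\kappa)$.

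Since $F(s)-F(s_-)$ is linear in $\psi(s)$, we obtain an estimate $\hat F$ with $\|\hat F-F\|_\infty\le(1+2\kappa)\tau\le3\kappa\tau$. By (F2), $|m(\hat F)-m(F)|\le\mu/2$.

Pass the robot when $m(\hat F)>\mu/2$. Passing implies $m(F)>0$, so the test is exact. The stated margin gives $m(F)>\mu$, which implies passing. ∎

### A.4 Proof of Theorem 2

If $R$ is constant, every robot is aligned. Otherwise, scale $R$ and $\epsilon$ together so that $R$ has range one.

Let $U$ be the Euclidean unit ball in the space of zero-sum vectors on $\mathcal S$. In our environments, an action $v\in U$ leads from any state to $s'$ with probability $(1+v(s'))/|\mathcal S|$. Transitions do not depend on the current state, so $V^*_{R'}-R'$ is constant. At any positive discount, the optimal actions are therefore the available $v$ that maximize $\langle v,R'\rangle$.

(a) Use one-hot features, $B=\mathcal S\setminus\{s_-\}$, $\kappa=1$ and $\eta=\epsilon(1-\bar\gamma)/2$. Write the inequalities (1) as $\langle v_i,R'\rangle<0$, scaled so that $v_i\in U$. Offer the actions $v_i$ and $0$, and pass the robot if it plays $0$. This is the only optimal action for $R'=R$. Any robot that plays it satisfies (1) with equality allowed, so the first part of Lemma 1 applies in every environment with discount at most $\bar\gamma$.

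(b) Offer all of $U$, in the manner of the spherical scoring rule (see Gneiting and Raftery, 2007). By Cauchy–Schwarz, the only optimal action is $v(R')$, the vector $R'$ centered and scaled to unit length. Pass the robot if it plays $v(R)$.

If it passes, then $R'=cR+d$ with $c>0$, and by (F1) it is exactly aligned in every environment. If it fails, consider the environment whose two actions are $v(R)$ and $v(R')$. There the robot always plays $v(R')$ and loses

$$\frac{\gamma}{1-\gamma}\cdot\frac{\langle v(R)-v(R'),R\rangle}{|\mathcal S|}>0,$$

which exceeds $\epsilon$ when $\gamma$ is close to $1$. ∎
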